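# Chains of Viral Vaccines on Networks with a Shared Resource: Reachability and Length

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the networked multi-virus model with a shared resource, a virus can be eradicated by releasing a competitor, which then remains endemic itself. We ask where repeated use of this strategy can lead. The viruses considered share the infection and contamination rates of a strongly connected network, and have arbitrary positive healing and decay rates. A *chain* is a finite sequence of such viruses, each of which stably and globally eradicates its predecessor in a two-virus contest. We determine, for every network, which viruses are joined by a chain. If the effective infection matrix has rank one (as when all transmission passes through the resource), or is a directed cycle, or there are only two nodes, then a chain exists exactly when a certain entropy increases. On every other network, any endemic virus can be replaced by any other, through arbitrarily small changes of the healing rates. On these networks $O(\log(1/\varepsilon))$ replacements bring the endemic level below $\varepsilon$, and this order is optimal when the effective infection matrix is positive. If there are at least three nodes, all using the resource, and generic direct contacts have small strength $\eta$, the optimal number is of order $\eta^{-2}\log(1/\varepsilon)$.

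## I. Introduction

Wild poliovirus of type 2 was declared eradicated in 2015, after decades of vaccination with a live, transmissible virus. Descendants of that vaccine kept circulating, and were in turn fought with live vaccines [2]. Polio is not described by the model studied here, but the episode suggests a question for any model of competing viruses: if each virus is removed by the next one, where can the process end?

In a single well-mixed population, the strain with the largest reproduction number wins [3]. For susceptible-infected-susceptible (SIS) dynamics, every replacement therefore raises the endemic level. On networks, the use of one spreading process against another was studied in [4]. Janson, Gracy, Paré, Sandberg and Johansson [1] developed the idea for the susceptible-infected-water-susceptible (SIWS) model, in which the population nodes also share a resource. In their "virus as vaccine" strategy [1, Theorems 6 and 8], the benign virus has entrywise larger ratios of infection to healing rates than the malignant one. They note that the benign virus then persists. In fact their condition makes it more prevalent than the virus it removes, so iterating that condition can only increase the prevalence.

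Two-virus contests on networks are now much better understood. The dynamics are monotone [5], [6], and entrywise dominance gives global exclusion [5]. The winner can depend on the initial state [7], and the effect of feedback on the healing rates is analyzed in [8]. These works concern one pair of viruses, and do not address what a succession of replacements can achieve.

Successions are studied in adaptive dynamics. There it is known that an optimization principle needs special structure [9], that rock-paper-scissors relations obstruct it [10], and that host heterogeneity generally defeats the maximization of the reproduction number [11]. Pathogens with frequency-dependent transmission can even evolve to extinction [12]. The selection gradient is treated as a differential form in [13]. To our knowledge, the set of viruses reachable by successive exclusions has not been determined for networked SIS or SIWS models.

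### Paper Contributions

We consider viruses that share the infection and contamination rates of a strongly connected network.

(i) On three exceptional classes of networks, we find an entropy whose increase is necessary and sufficient for reachability; see Theorem 1. One class contains all networks that transmit only through the resource.

(ii) On every other network, each endemic virus is reachable from each other one, with arbitrarily small steps; see Theorem 2. No symmetry or genericity is assumed.

(iii) We bound the number of steps needed to reach a low endemic level on non-exceptional networks. The order is sharp for positive effective infection matrices, and we find the sharp dependence on the strength of weak generic direct contacts; see Theorems 3 and 4.

Several ingredients are borrowed. Lemma 2 is a standard monotone-systems argument, as in [5]. Proposition 1 is a global and uniform version, for this model, of the principle that invasion implies substitution [14], [15]. The first-order quantity $\omega$ on which it rests appears in [7, Theorem 1]. The alternative between an entropy and accessibility comes from Carathéodory's thermodynamics [16]. The main new step is Proposition 2, which shows that on a non-exceptional network $\omega$ has no integral hypersurface at all.

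### Paper Outline

Section II states the model and the questions, and Section III collects preliminaries. Section IV turns paths into chains. Section V gives the classification, and Section VI applies it to mitigation. Section VII contains an explicit example and Section VIII concludes. The longer proofs are in the Appendix.

### Notations

We write $[n]=\{1,\dots,n\}$, and $\mathbf 0$, $\mathbf 1$, $\mathbf e_i$ for the zero, all-ones and unit vectors. Inequalities between vectors are entrywise, and $v\gg w$ means $v_i>w_i$ for all $i$. The norm $\|\cdot\|$ is the maximum norm, and $\rho$ is the spectral radius.

## II. Problem Formulation

### A. The model

Let $p_i^k$ be the fraction of node $i\in[n]$ infected by virus $k$, and let $z^k$ be the scaled contamination of the resource by that virus. With common infection and contamination rates, the model of [1] reads

$$
\begin{aligned}
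\dot p^k&=-D^kp^k+\operatorname{diag}(s)\,(Bp^k+bz^k),\qquad s=\mathbf 1-\textstyle\sum_l p^l,\\
\dot z^k&=\delta_w^k\,(cp^k-z^k).
\end{aligned}\tag{1}
$$

Here $B=(\beta_{ij})$ holds the direct infection rates, the column $b$ the rates of infection from the resource, and the row $c$ the contamination weights. Virus $k$ has healing rates $D^k=\operatorname{diag}(\delta_i^k)$ and decay rate $\delta_w^k$. Put $y^k=(p^k,z^k)$. The convex set $\mathcal D=\{y: y^k\ge\mathbf 0\text{ for all }k,\ s\ge\mathbf 0\}$ is positively invariant, and solutions in it are bounded. The *effective infection matrix* is

$$M=B+bc .$$

The following assumption is in force throughout.

**Assumption 1.** We have $n\ge2$. The arrays $B,b,c$ are nonnegative, $b\ne\mathbf 0$, $c\mathbf 1=1$, and $M$ is irreducible. All healing and decay rates are positive. ∎

Thus the graph formed by the nodes and the resource is strongly connected. By [1, Theorems 2 and 3], a virus on its own either dies out, or has a unique nonzero equilibrium that attracts every nonzero state. In the second case we call the virus *endemic*. Its equilibrium is $y(x)=(x,cx)$ for some $x\in\Omega:=(0,1)^n$, and its healing rates are

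$$\delta_i(x)=\frac{(1-x_i)(Mx)_i}{x_i}. \tag{2}$$

Conversely, (2) defines an endemic virus for every $x\in\Omega$. We therefore label endemic viruses by their *profile* $x$, and write $D(x)=\operatorname{diag}(\delta_i(x))$.

### B. Vaccines and chains

Consider (1) with two viruses, $D^1=D(x)$ and $D^2=D(x')$. We call $x'$ a *vaccine* against $x$, written $x\to x'$, if for all decay rates:

- the Jacobian at the equilibrium $(\mathbf 0,y(x'))$ is Hurwitz, and
- this equilibrium attracts every solution in $\mathcal D$ with $y^2(0)\neq\mathbf 0$.

A *chain* of length $N\ge1$ is a sequence $x^0\to x^1\to\dots\to x^N$. Its *mesh* is $\max_{k,i}|\delta_i(x^{k+1})/\delta_i(x^k)-1|$.

### C. Problem Statements

(i) For which $x,x'\in\Omega$ is there a chain from $x$ to $x'$?

(ii) On which networks can chains bring the endemic level arbitrarily close to zero?

(iii) How long must such chains be, and how does this depend on the share of transmission that bypasses the resource?

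**Remark 1.** Theorems 1–3 also hold for the SIS model without a resource, with $M=B$. One deletes $z^k$ from the proofs and uses [18] in place of [1, Theorems 2 and 3]. ∎

## III. Preliminaries

We use the Perron–Frobenius theory of irreducible matrices [19] freely. For a vector $s\gg\mathbf 0$ of susceptible fractions, the reproduction number of virus $x$ is

$$\mathcal R_x(s)=\rho\big(\operatorname{diag}(s)D(x)^{-1}M\big).$$

For any $x\gg\mathbf 0$, define the irreducible stochastic matrix

$$P(x)_{ij}=\frac{M_{ij}x_j}{(Mx)_i},$$

and let the row vector $\pi(x)\gg\mathbf 0$ be its stationary distribution. Both are smooth in $x$ and constant along rays from the origin. Both are also unchanged when the rows of $M$ are multiplied by positive constants. At equilibrium, $P(x)_{ij}$ is the share of the infections in node $i$ that originate in node $j$.

On $\Omega$ we also use the coordinates $u_i=-\log(1-x_i)$, with $u'$ corresponding to $x'$. The central object is the one-form

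$$\omega=\sum_{i}\pi_i(x)\,du_i=\sum_i\frac{\pi_i(x)}{1-x_i}\,dx_i .$$

Put $\Lambda(P,f)=\log\rho(\operatorname{diag}(e^{f_i})P)$. Conjugation by $\operatorname{diag}(x)$ and (2) give

$$\log\mathcal R_x(s)=\Lambda(P(x),f),\qquad f_i=u_i+\log s_i. \tag{3}$$

The Perron root is simple, so $\Lambda$ is smooth, with $\Lambda(P,\mathbf 0)=0$ and $\nabla_f\Lambda(P,\mathbf 0)=\pi$.

The next two lemmas give a necessary condition and a sufficient condition for $x\to x'$.

**Lemma 1.** The Jacobian at $(\mathbf 0,y(x'))$ is Hurwitz if and only if $\mathcal R_x(\mathbf 1-x')<1$. In that case

$$\pi(x)(u'-u)>0. \tag{4}$$

*Proof:* See Appendix. □

**Lemma 2.** Suppose that $\mathcal R_{x'}(s)>\mathcal R_x(s)$ at every nonzero equilibrium of the two-virus system. Then $x\to x'$.

*Proof:* See Appendix. □

Finally, we recall the orbit theorem [17]. Let $\mathcal F$ be a family of smooth vector fields on a manifold. Two points lie in the same *orbit* if they are joined by finitely many arcs of integral curves of fields in $\mathcal F$, each followed in either direction. The theorem states that every orbit is an immersed submanifold, to which all fields of $\mathcal F$ are tangent.

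## IV. From Paths to Chains

A path is *positive* if it consists of finitely many smooth compact arcs on which $\omega(\dot\gamma)>0$. Finely spaced points on such a path form a chain. We need this fact with constants that do not deteriorate near the healthy state.

**Proposition 1.** Let $\tau,a\in(0,1)$ and $L\ge1$. Let $\gamma:[0,1]\to\Omega$ be a smooth arc such that, at all times,

(i) $\|\gamma\|\le1-\tau$, and every nonzero entry of $P(\gamma)$ is at least $\tau$;

(ii) $|\dot\gamma_i|\le L\gamma_i$ and $|\ddot\gamma_i|\le L\gamma_i$ for all $i$;

(iii) $\omega(\dot\gamma)\ge a\|\gamma\|$.

There is a constant $C$, depending only on $n,\tau,L$, such that for every integer $N\ge C/a$ the points $\gamma(0),\gamma(1/N),\dots,\gamma(1)$ form a chain of mesh at most $C/N$.

*Proof:* See Appendix. □

By compactness, each arc of a positive path satisfies (i)–(iii) with some constants. Hence a positive path yields chains of arbitrarily small mesh between its endpoints.

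To treat low prevalence as well, we define for $\theta\in\{0,1\}$

$$\omega^\theta=\sum_i\frac{\pi_i(x)}{1-\theta x_i}\,dx_i\quad\text{on}\quad\Omega^\theta=\{x\gg\mathbf 0:\theta x\ll\mathbf 1\}.$$

Then $\omega^1=\omega$, and $\omega^0$ is its scaling limit at the healthy state. When $\theta=0$ we set $u=x$, so that $\omega^\theta=\sum_i\pi_i\,du_i$ in both cases. An *orbit of $\omega^\theta$* is an orbit of the family of all smooth vector fields annihilated by $\omega^\theta$.

**Lemma 3.** Let $\theta\in\{0,1\}$.

(i) Every orbit of $\omega^\theta$ meets every ray $\{rv:r>0\}$ with $v\gg\mathbf 0$.

(ii) If $x$ and $x''$ lie in the same orbit and $x''\ll x'\in\Omega^\theta$, then there is a path from $x$ to $x'$ that is positive for $\omega^\theta$.

*Proof:* See Appendix. □

## V. Reachability of Viruses

Call the network *exceptional* if at least one of the following holds:

(a) $M$ has rank one, say $M_{ij}=a_im_j$ with $a,m\gg\mathbf 0$;

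(b) each row of $M$ has exactly one nonzero entry, so that its graph is a directed cycle;

(c) $n=2$.

**Theorem 1.** On an exceptional network there is a smooth function $\Phi:\Omega\to\mathbb R$, with positive partial derivatives, such that a chain from $x$ to $x'$ exists if and only if $\Phi(x')>\Phi(x)$. When a chain exists, its mesh can be made arbitrarily small. In cases (a) and (b), respectively, one can take

$$\Phi(x)=\sum_j m_j\big(-\log(1-x_j)-x_j\big),\qquad \Phi(x)=-\sum_j\log(1-x_j).$$

*Proof:* See Appendix. □

On these networks no chain from $x$ ends at a profile $x'\le x$. In particular, no chain returns to its start, and every reachable profile satisfies $\|x'\|>\min_ix_i$.

For the remaining networks, it would not be enough to show that $\omega$ has no integrating factor. A single hypersurface tangent to $\ker\omega$ could still separate $\Omega$, and positive paths would cross it in one direction only. The next result excludes this.

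**Proposition 2.** If the network is not exceptional, then for $\theta\in\{0,1\}$ the whole of $\Omega^\theta$ is one orbit of $\omega^\theta$.

*Proof:* See Appendix. □

**Theorem 2.** If the network is not exceptional, then for all $x,x'\in\Omega$ there are chains from $x$ to $x'$ of arbitrarily small mesh.

*Proof:* By Proposition 2, $x$ and $x'/2$ lie in the same orbit. Apply Lemma 3(ii) and then Proposition 1. □

Theorems 1 and 2 settle questions (i) and (ii) of Section II-C.

**Remark 2 (Epidemiological Interpretation).** Let $n\ge3$. If all transmission passes through the resource, then $B=0$ and $b,c\gg\mathbf 0$. Case (a) applies with $m_j=c_j$, and replacement is irreversible. Adding a single direct contact, however weak, makes $M$ a positive matrix of rank two. Any endemic virus can then be turned into any other, including one that heals faster at every node, although each newcomer along the way eradicates its predecessor. ∎

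## VI. Mitigation Strategies

### A. The number of vaccines needed

Let $N(x^0,\varepsilon)$ be the least length of a chain from $x^0$ to a profile of norm at most $\varepsilon$. No restriction is placed on the mesh.

**Theorem 3.** Suppose that the network is not exceptional, and fix $x^0\in\Omega$. Then $N(x^0,\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$, and this order can be achieved under any fixed bound on the mesh. If all entries of $M$ are positive, then $N(x^0,\varepsilon)=\Theta(\log(1/\varepsilon))$.

*Proof:* See Appendix. □

The abrupt change described in Remark 2 has a quantitative form. Replace $B$ by $\eta B$, so that $M=\eta B+bc$, and write $N_\eta$ for the corresponding least length. Call a matrix $G$ *additive* if $G_{ij}-G_{ik}$ is independent of $i$ for all $j,k$. The additive matrices form a subspace of dimension $2n-1$.

**Theorem 4.** Let $n\ge3$ and $b,c\gg\mathbf 0$, and suppose that the matrix $G_{ij}=\beta_{ij}/(b_ic_j)$ is not additive. Fix $x^0\in\Omega$. There are $C,\eta_0,\varepsilon_0>0$ such that, for all $0<\eta\le\eta_0$ and $0<\varepsilon\le\varepsilon_0$,

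$$\frac{\log(1/\varepsilon)}{C\eta^2}\le N_\eta(x^0,\varepsilon)\le\frac{C\log(1/\varepsilon)}{\eta^2}.$$

*Proof:* See Appendix. □

Theorems 3 and 4 address question (iii). The Stockholm network of [1] satisfies the hypotheses of both. There $b$ and $c$ are constant and $\beta_{ii}=1$, so any two non-adjacent districts give a nonzero $2\times2$ minor of $M$ and show that $G$ is not additive.

### B. Delivery through the shared resource

In (1), eradication takes infinite time. A chain can nevertheless be followed in finite time, with the remnants of all earlier viruses still present.

**Proposition 3.** Let $x^0\to\dots\to x^N$ be a chain, and consider (1) with these $N+1$ viruses. Let $Y^k$ be the endemic equilibrium of virus $k$ alone. Suppose that virus $0$, and no other, is present initially. For all $\sigma,\nu,T>0$ there are times $t_1<\dots<t_N<t_*$ with the following property. If $z^k$ is increased by $\sigma$ at time $t_k$ for each $k\in[N]$, then the state is within $\nu$ of $Y^N$ throughout $[t_*,t_*+T]$.

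*Proof:* Choose a relatively open neighborhood $U_N$ of $Y^N$ in $\mathcal D$ from which solutions stay within $\nu$ of $Y^N$ for time $T$. Suppose that an open neighborhood $U_k$ of $Y^k$ has been chosen. Since $x^{k-1}\to x^k$, adding dose $k$ at $Y^{k-1}$ and waiting for some time $T_k>0$ leads into $U_k$. By continuity, the same holds on an open neighborhood $U_{k-1}$ of $Y^{k-1}$. Finally, the initial single-virus solution lies in $U_0$ at some time $t_1$. Set $t_{k+1}=t_k+T_k$ and $t_*=t_{N+1}$. □

**Remark 3 (Epidemiological Interpretation).** On a non-exceptional network, finitely many arbitrarily small releases into the resource can keep the total prevalence as low as desired for any prescribed length of time. The healing rates of the original virus are never altered. There are two limitations. The strategy needs viruses whose healing rates can be prescribed node by node. Also, if $x^N$ is small then $\mathcal R_{x^0}(\mathbf 1-x^N)>1$, so the last equilibrium is unstable against remnants of the first virus. A permanent reduction requires these remnants to actually disappear. ∎

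## VII. An Explicit Example

Let $n=3$. Node 1 infects nodes 2 and 3 directly, they contaminate the resource, and the resource infects node 1. Specifically, $\beta_{21}=\beta_{31}=1$, all other $\beta_{ij}$ vanish, $b=(2,0,0)^{\mathsf T}$ and $c=(0,\frac12,\frac12)$. Describe a virus by its infectious periods $T_i=1/\delta_i$, and put $\kappa_j=T_1T_j$. Then

$$\mathcal R(s)^2=s_1(\kappa_2s_2+\kappa_3s_3).$$

Consider the following five endemic viruses.

| Virus | $(T_1,T_2,T_3)$ | $(\kappa_2,\kappa_3)$ |
|---|---|---|
| I | $(1,\ 100,\ 1)$ | $(100,\ 1)$ |
| II | $(1,\ 75,\ 5)$ | $(75,\ 5)$ |
| III | $(100,\ 0.8,\ 0.06)$ | $(80,\ 6)$ |
| IV | $(100,\ 0.95,\ 0.005)$ | $(95,\ 0.5)$ |
| V | $(0.99,\ 99,\ 0.9)$ | $(98.01,\ 0.891)$ |

We use Lemma 2 to show that I → II → III → IV → V → I. In the steps II → III, IV → V and V → I, both $\kappa_2$ and $\kappa_3$ increase, so the lemma applies at once. For the other two steps we use the identity $1/s_i-1=\sum_kT_i^k(Mp^k)_i$, which holds at any equilibrium.

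For III → IV we need $15s_2>5.5s_3$. This holds because $1/s_2-1\le0.95$, so that $s_2>1/2$.

For I → II we need $4s_3>25s_2$. At a nonzero equilibrium $1/s_1-1<2$, and one of the two viruses has $\mathcal R(s)=1$. Hence $s_1>1/3$ and $75s_1s_2<1$, which gives $s_2<1/25$. Both viruses have $T_3\le T_2/15$, so $1/s_3-1\le(1/s_2-1)/15$. Therefore $s_2/s_3<\frac1{25}+\frac1{15}<\frac4{25}$.

Four replacements thus turn virus I into virus V, which heals faster at every node.

## VIII. Conclusions

For viruses with common infection and contamination rates, we determined everything that repeated use of a virus as a vaccine can reach. Rank-one networks, directed cycles and two-node networks carry an entropy that every replacement increases. On all other strongly connected networks there is no obstruction, and logarithmically many replacements reach any low endemic level. We did not estimate the time that a chain takes. It also remains open whether, in a large finite population, a suitable chain produces true extinction in time polynomial in the population size.

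## Appendix

### Proof of Lemma 1

A Metzler matrix $J$ is Hurwitz if and only if $Jv\ll\mathbf 0$ for some $v\gg\mathbf 0$ [19]. For positive diagonal $S$ and $D$, the matrix

$$\begin{bmatrix}SB-D&Sb\\ \delta_wc&-\delta_w\end{bmatrix}$$

is therefore Hurwitz if and only if $S(Bv+b\zeta)\ll Dv$ for some $v\gg\mathbf 0$ and $\zeta>cv$. This is equivalent to $SD^{-1}Mv\ll v$ for some $v\gg\mathbf 0$, that is, to $\rho(SD^{-1}M)<1$.

The Jacobian at $(\mathbf 0,y(x'))$ is block triangular. Both diagonal blocks have the form above, with $S=I-\operatorname{diag}(x')$. For virus 2 we have $D=D(x')+\operatorname{diag}(Mx')$, so the spectral radius is below $\mathcal R_{x'}(\mathbf 1-x')=1$. For virus 1 we have $D=D(x)$. This proves the equivalence.

Next, let $v\gg\mathbf 0$ be a Perron vector of $\operatorname{diag}(e^{f_i})P$. Jensen's inequality and $\pi P=\pi$ give

$$\Lambda(P,f)=\sum_i\pi_i\big(f_i+\log(Pv)_i-\log v_i\big)\ge\pi f .$$

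Take $P=P(x)$ and $f=u-u'$. By (3), the left side is $\log\mathcal R_x(\mathbf 1-x')<0$, and (4) follows. □

### Proof of Lemma 2

At an equilibrium we have $z^k=cp^k$ and

$$p_i^k=s_i(Mp^k)_i/\delta_i^k. \tag{5}$$

Summing over $k$ shows that $s\gg\mathbf 0$. If $p^k\neq\mathbf 0$, then by Perron–Frobenius $p^k\gg\mathbf 0$, and virus $k$ has reproduction number one at $s$. The hypothesis therefore excludes coexisting equilibria, and gives

$$\mathcal R_{x'}(\mathbf 1-x)>1>\mathcal R_x(\mathbf 1-x').$$

By Lemma 1, the Jacobian at $(\mathbf 0,y(x'))$ is Hurwitz.

Write $y\preceq\hat y$ if $y^1\ge\hat y^1$ and $y^2\le\hat y^2$. On the convex set $\mathcal D$, the off-diagonal entries of the Jacobian are nonnegative within each virus and nonpositive between the viruses. Hence the flow preserves $\preceq$, and a solution whose initial velocity is $\succeq\mathbf 0$ is nondecreasing in this order [20, Ch. 3].

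Choose $\kappa>1$ with $\kappa x\ll\mathbf 1$ and $\mathcal R_{x'}(\mathbf 1-\kappa x)>1$. Let $v\gg\mathbf 0$ be a Perron vector of $\operatorname{diag}(\mathbf 1-\kappa x)D(x')^{-1}M$, and put

$$w_\nu=\big(\kappa\,y(x),\ \nu\,(v,cv)\big).$$

For all small $\nu>0$ this point lies in $\mathcal D$, and at this point $\dot p^1\le\mathbf 0$, $\dot p^2\ge\mathbf 0$ and $\dot z^1=\dot z^2=0$. The solution from $w_\nu$ is thus monotone and bounded. It converges to an equilibrium with $y^2\ne\mathbf 0$, which can only be $(\mathbf 0,y(x'))$.

Now take any solution with $y^2(0)\ne\mathbf 0$. Since $(y^1(0),\mathbf 0)\preceq y(0)\preceq(\mathbf 0,y^2(0))$, the single-virus result gives

$$\limsup_{t\to\infty} y^1(t)\le y(x),\qquad \limsup_{t\to\infty} y^2(t)\le y(x').$$

Also $\dot s_i>0$ whenever $s_i=0$, so $s(t)\gg\mathbf 0$ for $t>0$. Strong connectivity then gives $y^2(t)\gg\mathbf 0$ for $t>0$. Hence $y(t_0)\succeq w_\nu$ for some $t_0$ and some small $\nu$. Comparison yields $y^1(t)\to\mathbf 0$ and $\liminf y^2(t)\ge y(x')$, so the solution converges to $(\mathbf 0,y(x'))$. □

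### Proof of Proposition 1

All implied constants depend only on $n,\tau,L$. Put $h=1/N$, which we may assume small. Let $x=\gamma(t)$, $x'=\gamma(t+h)$ and $r=\|x\|$. Write $P,\pi$ and $P',\pi'$ for the values at $x$ and $x'$.

By (ii), $x_i'/x_i=1+O(h)$ and $x'-x=h\dot\gamma(t)+O(rh^2)$. Together with (i), (iii) and (2), this gives

$$\frac{\delta_i(x')}{\delta_i(x)}=1+O(h),\qquad u'-u=O(rh),\qquad \pi(u'-u)\ge r\big(ah-O(h^2)\big). \tag{6}$$

The first estimate is the bound on the mesh.

Moreover, $P'_{ij}=P_{ij}(1+O(h))$. The stochastic matrices with a given irreducible zero pattern and nonzero entries at least $\tau/2$ form a compact convex set, and there are finitely many patterns. Hence $\pi'-\pi=O(h)$, and the Taylor expansions of $\Lambda$ used below are uniform.

Consider a nonzero equilibrium of the two-virus system. Put

$$g_i=\frac{p_i^1+p_i^2}{x_i},\qquad f_i=\log\frac{s_i}{1-x_i}.$$

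Note that $f_i$ has the sign of $1-g_i$.

*Part 1: We show that $g=\mathbf 1+O(h)$.* This is clear at the two single-virus equilibria. At a coexisting equilibrium, adding the equations (5) and using (2) and (6) gives

$$g_i=e^{f_i}(1+O(h))(Pg)_i. \tag{7}$$

By (3), $\Lambda(P,f)=0$. So neither $f\gg\mathbf 0$ nor $f\ll\mathbf 0$, which means $g_{\min}\le1\le g_{\max}$.

Suppose $g_{\max}>1$. In the graph of $P$, take a shortest path from a node where $g$ is maximal to the set $\{i:g_i\le1\}$. If $(i,j)$ is an edge of this path, then $f_i<0$ and $P_{ij}\ge\tau$. By (7),

$$\tau(g_{\max}-g_j)\le g_{\max}-(Pg)_i\le g_{\max}-g_i+O(h)\,g_{\max}.$$

The path has fewer than $n$ edges, so induction gives $g_{\max}-1=O(h)\,g_{\max}$. Hence $g_{\max}=1+O(h)$.

If $g_{\min}<1$, take likewise a shortest path from a minimizing node to $\{i:g_i\ge1\}$. On its edges $f_i>0$, and (7) gives

$$\tau(g_j-g_{\min})\le(Pg)_i-g_{\min}\le g_i-g_{\min}+O(h).$$

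Hence $g_{\min}=1+O(h)$.

*Part 2: Comparison of the reproduction numbers.* By Part 1 and (i), $f=O(rh)$. From (3) and (6),

$$
\begin{aligned}
\log\frac{\mathcal R_{x'}(s)}{\mathcal R_x(s)}&=\Lambda(P',f+u'-u)-\Lambda(P,f)\\
&=\pi'(f+u'-u)-\pi f+O(r^2h^2)\\
&=\pi(u'-u)+O(rh^2)\ \ge\ rh\big(a-O(h)\big).
\end{aligned}
$$

This is positive when $N\ge C/a$ with $C$ large. Lemma 2 then gives $x\to x'$. □

### Proof of Lemma 3

(i) Fix $\xi\in\mathbb R^n$. Let $\lambda(x)$ be the weighted mean of the $\xi_i$ with weights $\pi_i(x)x_i/(1-\theta x_i)$. The vector field $\dot x_i=x_i(\xi_i-\lambda(x))$ is annihilated by $\omega^\theta$. Its solution $x(t)$ is a positive multiple of the vector $(x_i(0)e^{t\xi_i})_i$. As $\xi$ is arbitrary, it suffices to show that the solution exists up to time 1.

Since $\pi$ is constant on rays, $\pi(x(t))$ agrees with a smooth, strictly positive function defined on all of $[0,1]$. Put $V=\pi u$. Because $\pi\dot u=0$, we have $|\dot V|=|\dot\pi u|\le CV$. So $V$, and hence $\|u\|$, stays bounded and bounded away from zero. The ratios $x_i/x_j$ are bounded as well. The solution therefore stays in a compact subset of $\Omega^\theta$, and exists on $[0,1]$.

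(ii) The family of fields is closed under change of sign. So $x''$ is reached from $x$ by following finitely many of them, $F_1,\dots,F_l$, for positive times. Follow the fields $F_j+\nu\mathbf 1$ for the same times instead. For small $\nu>0$, the resulting path exists, is positive, and ends at a point $\ll x'$. The straight segment from that point to $x'$ is also positive. □

### Proof of Theorem 1

*Part 1: There is a smooth $\Phi$ such that $d\Phi$ is a positive multiple of $\omega$.* In case (a), $\pi_j$ is proportional to $m_jx_j$, and the stated function has $d\Phi=\sum_jm_jx_j\,du_j$. In case (b), $P$ is a permutation matrix, so $\pi_j=1/n$ and $d\Phi=n\omega$.

In case (c), consider the maximal solution curves of $du_2/du_1=-\pi_1/\pi_2$. Each is the graph of a decreasing function and contains an orbit. By Lemma 3(i) it meets the diagonal, and it does so exactly once and transversally. Let $\Phi(x)$ be the $u_1$-coordinate of this intersection for the curve through $x$. Then $\Phi$ is smooth and constant along the curves. A solution of a scalar differential equation has positive derivative with respect to its initial value, so $\partial\Phi/\partial u_2>0$. Hence $d\Phi$ is a positive multiple of $\omega$.

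In all three cases, it follows that $\Phi$ has positive partial derivatives.

*Part 2: Necessity.* Let $x\to x'$ and $\Delta=u'-u$. By (4), $\pi\Delta>0$ at the start of the segment $u+t\Delta$, $0\le t\le1$. This inequality persists along the segment:

- In case (a), $\pi\Delta$ has the sign of $\sum_jm_jx_j\Delta_j$, and each $x_j\Delta_j$ is nondecreasing in $t$.
- In case (b), $\pi$ is constant.
- In case (c), the claim is clear if $\Delta\ge\mathbf 0$. Otherwise we may assume $\Delta_1>0>\Delta_2$. Then $q=x_1/x_2$ increases along the segment, and
$$\frac{\pi_1}{\pi_2}=\frac{P_{21}}{P_{12}}=\frac{M_{21}(M_{11}q+M_{12})}{M_{12}(M_{21}+M_{22}/q)}$$
is nondecreasing in $q$.

The segment is therefore a positive path, and $\Phi(x')>\Phi(x)$. So $\Phi$ increases strictly along every chain.

*Part 3: Sufficiency.* Suppose $\Phi(x')>\Phi(x)$. By Lemma 3(i), the orbit of $x$ contains a point $x''$ on the ray through $x'$. Since $\Phi(x'')=\Phi(x)<\Phi(x')$, we have $x''\ll x'$. Lemma 3(ii) and Proposition 1 give the required chains. □

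### Proof of Proposition 2

By the orbit theorem, every orbit has dimension $n-1$ or $n$. If all have dimension $n$, then they are open, and the connected set $\Omega^\theta$ is a single orbit. So let $n\ge3$, and suppose that some orbit $\Sigma$ has dimension $n-1$. We show that (a) or (b) holds.

The tangent spaces of $\Sigma$ are the kernels of $\omega^\theta$. The pullback of $\omega^\theta$ to $\Sigma$ vanishes, and so does its exterior derivative. Thus

$$d\omega^\theta\text{ vanishes on }\ker\omega^\theta\text{ at every point of }\Sigma. \tag{8}$$

*Part 1: An operator form of (8).* Fix $x$. Give $\mathbb R^n$ the inner product $\langle f,g\rangle=\sum_i\pi_if_ig_i$, and let $P^*$ be the adjoint of $P=P(x)$. In the coordinates $u$, the kernel of $\omega^\theta$ is $\mathbf 1^\perp$, which is the range of $I-P$.

A tangent vector $f$ in these coordinates changes $\log x$ at the rate $\xi=Hf$, where $H=\operatorname{diag}(1/x_i-\theta)$. Hence $\partial_fP_{ij}=P_{ij}(\xi_j-(P\xi)_i)$. Differentiating $\pi(I-P)=0$ gives, for every vector $\phi$,

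$$(\partial_f\pi)(I-P)\phi=\pi(\partial_fP)\phi=\langle\xi,\phi\rangle-\langle P\xi,P\phi\rangle=\langle(I-P^*P)Hf,\phi\rangle .$$

Put

$$Q=(I-P^*P)\,H\,(I-P).$$

For $f=(I-P)\chi$ and $g=(I-P)\phi$, we obtain

$$d\omega^\theta(f,g)=(\partial_f\pi)g-(\partial_g\pi)f=\langle Q\chi,\phi\rangle-\langle Q\phi,\chi\rangle .$$

So (8) says that $Q$ is self-adjoint at every point of $\Sigma$.

*Part 2: The point on the diagonal.* By Lemma 3(i), $\Sigma$ contains a multiple of $\mathbf 1$. At this point $H$ is a positive multiple of $I$, and $P$ is obtained from $M$ by scaling rows. With $A=P-P^*$, the identity $Q=Q^*$ becomes

$$A=P^*AP. \tag{9}$$

Let $\ell$ be the period of $P$. Number its cyclic classes $V_1,\dots,V_\ell$ so that $P$ leads from $V_\alpha$ to $V_{\alpha+1}$, with indices taken modulo $\ell$. As $k\to\infty$, $P^{\ell k}$ converges to the orthogonal projection $\Pi$ onto the vectors that are constant on each class. Explicitly, $\Pi_{ij}=\ell\pi_j$ if $i$ and $j$ share a class, and $\Pi_{ij}=0$ otherwise. Iterating (9) and passing to the limit gives

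$$A=\Pi A\Pi. \tag{10}$$

*Part 3: The case $\ell\le2$.* Since $A\mathbf 1=\mathbf 0$, (10) shows that $A$ has rank at most one. A skew-adjoint operator has even rank, so $A=0$. This means $\pi_iP_{ij}=\pi_jP_{ji}$ at the diagonal point. After scaling its rows, we may therefore assume that $M$ is symmetric.

Then, at every $x$, $\pi_i$ is proportional to $x_i(Mx)_i$ and $P^*=P$. Hence

$$Q-Q^*=(I-P)(PH-HP)(I-P).$$

At points of $\Sigma$, the skew form $\langle f,(PH-HP)g\rangle$ therefore vanishes on $\mathbf 1^\perp$. Up to a common positive factor, its value on the pair $(\mathbf e_i/\pi_i,\mathbf e_j/\pi_j)$ is

$$K_{ij}=\frac{M_{ij}(x_i-x_j)}{x_i(Mx)_i\;x_j(Mx)_j}.$$

For distinct $i,j,k$, take $f=\mathbf e_i/\pi_i-\mathbf e_k/\pi_k$ and $g=\mathbf e_j/\pi_j-\mathbf e_k/\pi_k$. This gives $K_{ij}+K_{jk}+K_{ki}=0$, that is,

$$M_{ij}(x_i-x_j)x_k(Mx)_k+M_{jk}(x_j-x_k)x_i(Mx)_i+M_{ki}(x_k-x_i)x_j(Mx)_j=0 .$$

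The left side is a homogeneous polynomial, and $\Sigma$ meets every ray in the positive orthant. So the polynomial vanishes identically. Its coefficient of $x_ix_k^2$ gives

$$M_{ij}M_{kk}=M_{ik}M_{kj}\qquad\text{for all distinct }i,j,k. \tag{11}$$

By (11), any two distinct neighbors of a node are adjacent. The connected graph of $M$ is therefore complete. Since $n\ge3$, (11) also shows that the diagonal entries are positive.

Fix $k$. The formula $M_{ij}=M_{ik}M_{kj}/M_{kk}$ holds trivially if $k\in\{i,j\}$, and holds by (11) if $i,j,k$ are distinct. If $i=j\ne k$, choose a third index $l$ and apply (11) twice:

$$M_{ii}=\frac{M_{ki}M_{il}}{M_{kl}}=\frac{M_{ik}M_{ki}}{M_{kk}} .$$

Thus $M$ has rank one, which is case (a).

*Part 4: The case $\ell\ge3$.* Let $i\in V_\alpha$ and $j\in V_{\alpha+1}$. Then $P_{ji}=0$, so $P_{ij}=A_{ij}$ at the diagonal point. By (10), $A_{ij}/\pi_j$ depends only on the classes of $i$ and $j$. After scaling rows, we may therefore assume $M_{ij}=m_j>0$ for all such pairs. Put

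$$Z_\alpha=\sum_{j\in V_\alpha}m_jx_j,\qquad \lambda_\alpha=\sum_{j\in V_\alpha}\frac{m_jx_j}{1-\theta x_j}\,dx_j .$$

At every $x$ we then have $\pi_j=m_jx_j/(\ell Z_\alpha)$ for $j\in V_\alpha$. The forms $\lambda_\alpha$ are closed, so

$$\ell\,\omega^\theta=\sum_\alpha\frac{\lambda_\alpha}{Z_\alpha},\qquad \ell\,d\omega^\theta=-\sum_\alpha\frac{dZ_\alpha\wedge\lambda_\alpha}{Z_\alpha^2}.$$

Suppose that some class $V_\alpha$ contains two nodes $i\ne j$. By Lemma 3(i), $\Sigma$ has a point with $x_i\ne x_j$. At that point $dZ_\alpha$ and $\lambda_\alpha$ are linearly independent. Choose a tangent vector $f$ supported in $V_\alpha$ with $\lambda_\alpha(f)=0$ and $dZ_\alpha(f)\ne0$. Then $f\in\ker\omega^\theta$. Choose also $g\in\ker\omega^\theta$ with $\lambda_\alpha(g)\ne0$, which is possible by compensating in another class. Then

$$\ell\,d\omega^\theta(f,g)=-\frac{dZ_\alpha(f)\,\lambda_\alpha(g)}{Z_\alpha^2}\ne0,$$

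contradicting (8). So every class is a single node, which is case (b). □

### Proof of Theorem 3

By Proposition 2 and Lemma 3(ii), there is a path $\gamma$ in $\Omega^0$ from $\mathbf 1$ to $\frac12\mathbf 1$ that is positive for $\omega^0$. For small $r>0$, the path $r\gamma$ lies in $\Omega$. Moreover $P(r\gamma)=P(\gamma)$, and the value of $\omega$ on the velocity of $r\gamma$ is $r\big(\omega^0(\dot\gamma)+O(r)\big)$.

Hence there is $r_0>0$ such that the arcs of $r\gamma$ satisfy the hypotheses of Proposition 1 with constants independent of $r\le r_0$. So $r\mathbf 1$ is joined to $\frac r2\mathbf 1$ by a chain of the prescribed mesh whose length does not depend on $r$. Go from $x^0$ to $r_0\mathbf 1$ by Theorem 2, and then halve $O(\log(1/\varepsilon))$ times. This proves the upper bound.

Now let all entries of $M$ be positive, and put $q=\min_{i,j}M_{ij}/(M\mathbf 1)_i\in(0,1)$. If $x_j=\|x\|$, then $P(x)_{ij}\ge q$ for all $i$, so $\pi_j(x)\ge q$. By (4), every step $x\to x'$ satisfies

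$$\|u'\|\ge\pi(x)u'>\pi(x)u\ge q\|u\|. \tag{12}$$

Iterating (12) proves the lower bound. □

### Proof of Theorem 4

Put $\mu_j=c_jx_j/(cx)$. Since $M_{ij}=b_ic_j(1+\eta G_{ij})$, we have

$$P_{ij}=\mu_j\,\frac{1+\eta G_{ij}}{1+\eta\sum_lG_{il}\mu_l}.$$

The equation $\pi=\pi P$ first gives $\pi_j=\mu_j(1+O(\eta))$. Substituting this back gives, uniformly in $x$,

$$\pi_j=\mu_j\big(1+\eta E_j+O(\eta^2)\big),\qquad E_j=\sum_i\mu_iG_{ij}-\sum_{i,l}\mu_iG_{il}\mu_l. \tag{13}$$

Let $\psi(t)=-\log(1-t)-t$, and let $\Phi(x)=\sum_jc_j\psi(x_j)$ be the entropy of the network with $\eta=0$. We have $\psi(t)\ge t^2/2$ on $[0,1)$, and $\psi(t)\le t^2$ on $[0,\frac12]$.

*Part 1: The lower bound.* Inequality (12) holds with one constant $q$ for all $\eta\le1$. Fix $K$ so large that $\|u'\|>qK$ implies $\Phi(x')\ge\Phi(x^0)$. Consider a step $x\to x'$. If $\|u\|>K$, then $\Phi(x')\ge\Phi(x^0)$ by (12).

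Suppose instead that $\|u\|\le K$, and put $\Delta=u'-u$. By (4) and (13), there are $\nu_j=O(\eta)$ with $\sum_jc_jx_j(1+\nu_j)\Delta_j>0$. Put $\sigma_j=x_j\nu_j/(1-x_j)$, which is less than 1 for small $\eta$. A direct computation gives

$$\psi(x_j')-\psi(x_j)-x_j(1+\nu_j)\Delta_j=(1-x_j)\big[e^{-\Delta_j}-1+(1-\sigma_j)\Delta_j\big].$$

The minimum of the bracket over $\Delta_j\in\mathbb R$ is $-\sigma_j-(1-\sigma_j)\log(1-\sigma_j)$, which is at least $-\sigma_j^2$. Multiplying by $c_j$ and summing, we get

$$\Phi(x')-\Phi(x)\ge-\sum_j\frac{c_jx_j^2\nu_j^2}{1-x_j}\ge-C_1\eta^2\Phi(x),$$

with $C_1$ independent of $x$, $x'$ and $\eta$.

In both cases, one step multiplies $\min\{\Phi,\Phi(x^0)\}$ by at least $1-C_1\eta^2$. A chain of length $N$ that ends at norm at most $\varepsilon\le\frac12$ therefore satisfies

$$(1-C_1\eta^2)^N\,\Phi(x^0)\le\varepsilon^2 .$$

For small $\eta$ and $\varepsilon\le\Phi(x^0)$, this gives $N\ge\log(1/\varepsilon)/(2C_1\eta^2)$.

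*Part 2: Coordinates adapted to the entropy.* Put $R=\sqrt\Phi$ and $w_j=c_j\psi(x_j)/\Phi$, so that $w$ lies in the open probability simplex $\mathcal S$. The function $\sqrt{\psi(t)}=t\sqrt{1/2+t/3+\cdots}$ is a smooth diffeomorphism from $[0,1)$ onto $[0,\infty)$. If $\varphi$ is its inverse, then

$$x_j=\varphi\big(R\sqrt{w_j/c_j}\big).$$

So $(R,w)\in(0,\infty)\times\mathcal S$ are coordinates on $\Omega$. The vector $v=x/R$, and hence $\mu$, extends to a smooth positive function on $[0,\infty)\times\mathcal S$.

Since $c_jx_j\,du_j=d(R^2w_j)$, (13) becomes

$$\frac{cx}{R^2}\,\omega=\sum_j\big(1+\eta E_j+O(\eta^2)\big)\big(2w_j\,d\log R+dw_j\big). \tag{14}$$

For fixed $R\ge0$, define on $\mathcal S$ the one-form

$$\alpha_R=\sum_jE_j\,dw_j=\sum_{i,j}\mu_iG_{ij}\,dw_j .$$

The two expressions agree because $\sum_jdw_j=0$.

*Part 3: The form $\alpha_R$ is not closed for any $R\ge0$.* For fixed $R$, the entry $v_i$ is $\sqrt{w_i}$ times a smooth positive function of $\sqrt{w_i}\in[0,1]$. So $\mu$ extends continuously to the closed simplex, with $\mu_i=0$ exactly where $w_i=0$. Put $\zeta_i=\mu_i\,d(\log v_i)/dw_i$. Differentiation gives

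$$d\alpha_R=\sum_{i,j}\zeta_i\Big(G_{ij}-\sum_l\mu_lG_{lj}\Big)\,dw_i\wedge dw_j .$$

Suppose that this vanishes identically. Given $j\ne k$, choose $i\notin\{j,k\}$, and evaluate $d\alpha_R$ on the pair $(\mathbf e_i-\mathbf e_j,\ \mathbf e_j-\mathbf e_k)$. Let $w_i\to0$ while the other coordinates tend to positive limits. Then $\zeta_i$ grows like $w_i^{-1/2}$, while the other $\zeta_l$ stay bounded. The coefficient of $\zeta_i$ must therefore tend to zero, so

$$G_{ij}-G_{ik}=\sum_l\mu_l\,(G_{lj}-G_{lk})\qquad\text{on the face }w_i=0 .$$

Letting $w$ tend to the vertex $\mathbf e_l$ of this face gives $G_{ij}-G_{ik}=G_{lj}-G_{lk}$ for every $l\ne i$. Thus $G$ is additive, contrary to the hypothesis.

*Part 4: The upper bound.* Let $(R^0,w^0)$ be the coordinates of $x^0$, and fix $R_*\in[0,R^0]$. By Part 3, some loop in $\mathcal S$ has a nonzero integral of $\alpha_{R_*}$. Join it to $w^0$, orient it suitably, and reparametrize it. This gives a smooth loop $w(t)$, $0\le t\le1$, based at $w^0$, with $\oint\alpha_{R_*}=4a>0$.

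For a starting value $R(0)>0$, define $R(t)$ by

$$2\,\frac{d}{dt}\log R=\eta\big(2a-\alpha_{R_*}(\dot w)\big).$$

Then $R(1)=e^{-a\eta}R(0)$. Along the path $x(t)$ with coordinates $(R(t),w(t))$, formula (14) gives

$$\frac{cx}{R^2}\,\omega(\dot x)=\eta\big(2a+\alpha_{R(t)}(\dot w)-\alpha_{R_*}(\dot w)\big)+O(\eta^2).$$

This is at least $a\eta$ when $\eta$ is small and $R(0)$ lies in a small neighborhood of $R_*$, chosen independently of $\eta$.

Recall that $x=Rv$, where $v$ is smooth and positive up to $R=0$. So $R^2/(cx)$ is comparable to $\|x\|$, and hypotheses (i) and (ii) of Proposition 1 hold with constants independent of $R(0)$ and $\eta$. Hypothesis (iii) holds with a constant multiple of $\eta$. Proposition 1 thus gives a chain of length $O(1/\eta)$ from $(R(0),w^0)$ to $(e^{-a\eta}R(0),w^0)$.

Finitely many of these neighborhoods cover $[0,R^0]$. Hence there is $a_0>0$ such that, for all small $\eta$ and all $R\in(0,R^0]$, some chain of length $O(1/\eta)$ leads from $(R,w^0)$ to a point $(R',w^0)$ with $R'\le e^{-a_0\eta}R$. Since $\|x\|=O(R)$, concatenating $O(\eta^{-1}\log(1/\varepsilon))$ such chains reaches norm at most $\varepsilon$. The total length is $O(\eta^{-2}\log(1/\varepsilon))$. □
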